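# Neural Diffusion Models Adapt to Unions of Subspaces at Width $\sqrt n$, and Not Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models trained by denoising score matching are expected to learn at a rate set by the intrinsic dimension of the data. For a sub-Gaussian distribution on $M$ subspaces of $\mathbb R^d$ of maximal dimension $k\ge3$, Wu & Cai (2026a, Theorem 3.4) state that ReLU networks whose width grows like $n^{1/(2k)}$ attain $W_1$ error $\widetilde O(d^3M^2n^{-1/k})$. We show that this statement is false at the stated width, so it cannot be reproved as written. We then give a short, self-contained proof with the width corrected to order $\sqrt n$, which is the smallest possible up to logarithms. The estimator, sampler and depth are unchanged, and the factor $d^3M^2$ improves to $\sqrt d+M^{1/k}$. At the original width, the best possible rate is $n^{-1/k^2}$ up to logarithms, and the estimator attains it. The upper bound uses no generalization bound and no estimate of the population score.

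## 1. Introduction

A score-based diffusion model fits a neural network to noisy copies of $n$ observations and uses it to drive a reverse-time diffusion. Wu & Cai (2026a) analyze this procedure for a target $p^\star$ supported on a union of subspaces. They minimize the empirical denoising loss on dyadic time intervals, over clipped ReLU networks with width, depth and weight bound

$$W=\widetilde O\big(Md\vee Mn^{1/(2k)}\big),\qquad L=O(\log^3n),\qquad B=\exp\big(O(\log^2n)\big).\tag{1}$$

Their main theorem asserts that, for $k\ge3$ and large $n$, the generated law $p^{\rm ERM}$ satisfies

$$\mathbb E\,W_1(p^{\rm ERM},p^\star)\lesssim d^3M^2n^{-1/k}\,\mathrm{polylog}\,n.\tag{2}$$

**Counting parameters.** Describing a general $k$-dimensional distribution to accuracy $n^{-1/k}$ takes about $n$ bits. A network obeying (1) has only about $n^{1/k}$ parameters, and only polylogarithmically many bits of each affect the sampler appreciably. We turn this count into a counterexample. A network of width $\sqrt n$ has about $n$ parameters, and we show that this is enough.

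### 1.1. Main contribution

We do not prove (2) under (1), because that implication is false. We prove the following instead.

- **The corrected theorem** (Theorem 3.2). At width $\widetilde O(d+M\sqrt n)$,
$$\mathbb E\,W_1(p^{\rm ERM},p^\star)\lesssim(\sqrt d+M^{1/k})\,n^{-1/k}\log n.$$
For smaller widths, the same proof adds a term $\widetilde O(d(M/W)^{2/k})$.
- **Necessity of the correction** (Theorem 3.3). Suppose $L$ and $\log B$ are polylogarithmic. For some fixed target on a single subspace, every sampler of width $W$ has error at least $W^{-2/k}$ up to logarithms, however it is trained.

The proof of the corrected theorem dispenses with four components of the original argument:

- kernel estimation of the mixture weights and component scores;
- the approximation theory of Fu & Lee (2025);
- the localized generalization bound;
- the interval-wise Wasserstein stability theorem of Oko et al. (2023).

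Beyond textbook facts, it uses only time reversal, Girsanov's theorem, and the ReLU approximation of a product of two numbers.

### 1.2. Related works

**Analysis through the empirical measure.** By the identity of Vincent (2011), the training loss measures the distance to the score of the smoothed empirical measure. Li et al. (2024) show that sampling with this score produces a kernel density estimate. The closest antecedent of our upper bound is Chakraborty et al. (2026), who obtain intrinsic-dimensional Wasserstein rates by comparison with the empirical measure, for a discretized sampler with truncated output. We adopt this comparison, together with the chaining argument of Dudley (1969); see also Weed & Bach (2019). What we add is a short construction at the optimal width, a treatment of the untruncated sampler, and the matching lower bound.

**Neural score approximation.** The splitting of a score into normal and tangential parts appears in M. Chen et al. (2023) and, for several subspaces, in Wu & Cai (2026a,b). Our volume estimate for the low-density region also follows Wu & Cai (2026a). Mu et al. (2026) combine local Taylor expansions through a softmax, with width proportional to a covering number of the support. Gao & Jiao (2026) exploit joint analyticity in space and noise level, also through local expansions.

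We use a single global Chebyshev expansion. ReLU emulation of such expansions is well established (Opschoor & Schwab, 2023). The square-root saving comes from the polynomial evaluation method of Paterson & Stockmeyer (1973).

**Capacity of networks.** Lower bounds by metric entropy go back to Kolmogorov & Tikhomirov (1959); see Elbrächter et al. (2021) for networks. Yang et al. (2022) relate network size to Wasserstein accuracy for push-forward generators. Random signs at all scales are a standard way to obtain one fixed hard target (Györfi et al., 2002, Chapter 3).

### 1.3. Notation and organization

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\gamma=\mathcal N(0,I_d)$. We use the dual formula $W_1(\nu,\nu')=\sup_f\int f\,\mathrm d(\nu-\nu')$, over 1-Lipschitz $f$ with $f(0)=0$. The constants in $C$, $\lesssim$ and $O(\cdot)$ may depend on $k$ and on the parameters $\sigma,c_0,c_T,c_{\mathcal{NN}}$ below, but not on $n,d,M$ or the data. The notation $\widetilde O$ also hides powers of $\log n$.

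**Organization.** Section 2 fixes the setting and Section 3 states the results. Section 4 isolates three lemmas, and Section 5 describes the scope of the results. Complete proofs are in Appendices A–C.

## 2. Problem formulation

### 2.1. Preliminaries

**Forward process.** Let $X^{(1)},\dots,X^{(n)}$ be i.i.d. from $p^\star$, with empirical measure $\mu$. Put $m_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$, so that $(t\wedge1)/2\le\sigma_t^2\le2t$. We always start the forward process from $\mu$:

$$X_t=m_tX_0+\sigma_tZ,\qquad (X_0,Z)\sim\mu\otimes\gamma.$$

Expectations involving $X_t$ are conditional on the data. Let $\mu_t$ denote the law and the density of $X_t$. The *empirical score* $s_t=\nabla\log\mu_t$ satisfies

$$s_t(X_t)=-\frac{\mathbb E[Z\mid X_t]}{\sigma_t}=\frac{m_t\mathbb E[X_0\mid X_t]-X_t}{\sigma_t^2}.\tag{3}$$

**Sampling procedure.** Given a vector field $\phi$ on $\mathbb R^d\times[\tau,T]$ and a Brownian motion $\mathsf B$, consider

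$$\mathrm dY_u=\big(Y_u+2\phi(Y_u,T-u)\big)\mathrm du+\sqrt2\,\mathrm d\mathsf B_u.\tag{4}$$

The generated law $p^\phi$ is the law of $Y_{T-\tau}$ when $Y_0\sim\gamma$. This is Algorithm 1 of Wu & Cai (2026a).

All our fields, including $s_t$, are Lipschitz in $x$ and of linear growth, uniformly over $t\in[\tau,T]$. Two classical facts therefore apply.

- *Time reversal* (Anderson, 1982). If $\phi(\cdot,t)=s_t$ and $Y_0\sim\mu_T$, then $Y_{T-t}\sim\mu_t$.
- *Girsanov's theorem* (Karatzas & Shreve, 1991, Section 3.5; see S. Chen et al., 2022, for this use). Let $Y,Y'$ solve (4) with fields $\phi,\phi'$ and the same square-integrable initial law. For $b\in[\tau,T]$,

$$\mathsf{KL}\big(\mathsf{law}(Y_{T-b})\,\|\,\mathsf{law}(Y'_{T-b})\big)\le\int_b^T\mathbb E\|(\phi-\phi')(Y_{T-t},t)\|^2\,\mathrm dt.\tag{5}$$

Cauchy–Schwarz and the inequality $\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2\le\mathsf{KL}(\nu\|\nu')$ also give

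$$\Big|\int g\,\mathrm d(\nu-\nu')\Big|^2\le2\,\mathsf{KL}(\nu\|\nu')\int g^2\,\mathrm d(\nu+\nu').\tag{6}$$

**Score matching.** By (3) and orthogonality of conditional expectation, the empirical denoising loss on an interval $I$ satisfies

$$\hat{\mathcal L}_n(\phi,I):=\int_I\mathbb E\Big\|\phi(X_t,t)+\frac Z{\sigma_t}\Big\|^2\mathrm dt=\int_I\mathbb E\|\phi(X_t,t)-s_t(X_t)\|^2\,\mathrm dt+\text{const},\tag{7}$$

where the constant does not depend on $\phi$.

### 2.2. Assumptions

**Assumption 2.1.** We have $3\le k\le d$. The law $p^\star$ is supported on $V_1\cup\dots\cup V_M$, where each $V_i$ is a linear subspace of dimension at most $k$, and

$$p^\star(\|x\|>u)\le2k\,e^{-u^2/(k\sigma^2)}\qquad\text{for all }u>0.$$

*Remark 2.2.* Assumptions 2.1 and 2.3 of Wu & Cai (2026a) imply this, by a union bound over the coordinates within each subspace. We need no condition on the masses of the subspaces or of their intersections.

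Enlarging the subspaces if necessary, we take $\dim V_i=k$. Let the columns of $A_i\in\mathbb R^{d\times k}$ be an orthonormal basis of $V_i$. Each point of the union is assigned to the first subspace that contains it.

## 3. Main results

**Fully connected ReLU networks.** The class $\mathcal{NN}(W,L,B)$ consists of maps $\mathbb R^{d+1}\to\mathbb R^d$ formed by $L$ affine maps separated by ReLUs. Hidden layers have at most $W$ units, and all parameters lie in $[-B,B]$. The class $\widetilde{\mathcal{NN}}(W,L,B)$ is obtained by clipping each output coordinate to $[-\Lambda/\sigma_t,\Lambda/\sigma_t]$, where $\Lambda=c_{\mathcal{NN}}\sqrt{d\log n}$.

As usual, no ReLU acts on the raw input. The displayed definition in Wu & Cai (2026a) has one, which we read as a notational slip; Theorem 3.3 holds under either reading. Bounding row sums instead of entries changes $B$ by a factor $O(W)$ and affects none of our results.

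**Time partition.** As in that paper, let

$$t_l=2^l\tau\quad(0\le l\le K),\qquad\tau=c_0n^{-2/k}\log n,\qquad T=t_K\le c_T\log n.$$

A *piecewise network* is a field that agrees on each $[t_{l-1},t_l)$ with a member of $\widetilde{\mathcal{NN}}(W,L,B)$.

The original statement leaves the constants unspecified. For the upper bounds we allow any $c_0,c_T>0$ and require

$$T\ge k^{-1}\log n,\qquad c_{\mathcal{NN}}^2\ge3c_T+6,\qquad n\ge C\vee M\vee d^{k/2}.\tag{8}$$

The last condition makes "sufficiently large $n$" explicit. We also fix

$$a=4c_T+7,\qquad R=\sqrt{(a+3)(2\vee k\sigma^2)\log n}.$$

Call the data *bounded* if $\|X^{(j)}\|\le R$ for all $j$. This fails with probability at most $2kn^{-a-2}$.

### 3.1. Score approximation error

We approximate the empirical score so accurately that the error becomes negligible in the rest of the argument. The proof is in Appendix A.3.

**Proposition 3.1.** *Suppose Assumption 2.1 and (8) hold and the data are bounded. Let $\tau\le b\le T/2$. There is a constant $C_1$ such that, whenever*

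$$W\ge C_1\big(d+M(b\wedge1)^{-k/4}\log^kn\big),\qquad L\ge C_1\log^3n,\qquad B\ge n^{C_1},\tag{9}$$

*some $\phi\in\widetilde{\mathcal{NN}}(W,L,B)$ satisfies $\mathbb E\|\phi(X_t,t)-s_t(X_t)\|^2\lesssim n^{-a}$ for all $t\in[b,2b]$.*

### 3.2. Statistical convergence rate

**Piecewise ERM estimator.** On each interval $[t_{l-1},t_l)$, let $\hat\phi$ be a minimizer of $\hat{\mathcal L}_n(\cdot,[t_{l-1},t_l])$ over $\widetilde{\mathcal{NN}}(W,L,B)$, chosen measurably in the data. Write $p^{\rm ERM}=p^{\hat\phi}$. The following theorem is proved in Appendix A.1.

**Theorem 3.2.** *Suppose Assumption 2.1 and (8) hold. For a sufficiently large constant $C$, let $W\ge C(d+M\log^kn)$, $L\ge C\log^3n$ and $B\ge n^C$. Then*

$$\mathbb E\,W_1(p^{\rm ERM},p^\star)\lesssim(\sqrt d+M^{1/k})\,n^{-1/k}\log n+d\Big(\frac MW\Big)^{2/k}\log^3n.$$

*The second term can be omitted if $W\ge C(d+M\sqrt n\log^kn)$.*

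The theorem has three immediate consequences.

- *The claimed bound.* Inequality (2) holds as soon as, in addition, $W\ge\sqrt n$. The depth and weight bound in (1) are admissible.
- *The original width.* At width of order $Md\vee Mn^{1/(2k)}\log n$, the error is $\widetilde O(n^{-1/k^2})$ for fixed $d$ and $M$.
- *Larger networks.* No upper bound on $W$, $L$ or $B$ is required.

### 3.3. Necessity of the width

The next result applies to every piecewise network, and hence to every training method. Its proof is in Appendix A.2.

**Theorem 3.3.** *Fix $d\ge k\ge3$, any positive $c_0,c_T,c_{\mathcal{NN}}$, and time partitions as above. Let $W\ge d+1$, $L\ge1$ and $B\ge1$ be arbitrary sequences indexed by $n$, and put*

$$S=W^2L^2\log(WLBn)\log n.$$

*There is a law $p^\star$ on $[0,1]^k\times\{0\}^{d-k}$, independent of $n$ and with density between $1/2$ and $3/2$, such that for all sufficiently large $n$ every piecewise network $\phi$ satisfies*

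$$W_1(p^\phi,p^\star)\gtrsim S^{-1/k}\log^{-2}S.$$

This target meets the assumptions of Wu & Cai (2026a) with $M=1$ and $\sigma^2=k/\log2$.

- *Their Theorem 3.4 is false as stated.* Under (1) we have $S=\widetilde O(n^{1/k})$. The error is then at least $n^{-1/k^2}/\mathrm{polylog}\,n$ for every dataset, contradicting (2). The same example refutes their Theorem 3.7 at perturbation level zero.
- *The correction is minimal.* If $L$ and $\log B$ are polylogarithmic, (2) forces $W\ge\sqrt n/\mathrm{polylog}\,n$.

*Remark 3.4.* The width $n^{1/(2k)}$ enters the original proof through its Lemmas A.1 and A.3, which adapt approximation results of Fu & Lee (2025). We have not traced the error further, and Theorem 3.3 does not depend on its location.

## 4. Analysis

This section outlines the arguments and states the three lemmas behind the upper bound. They are proved in Appendix B.

**Proof sketch of Proposition 3.1.** Say that a map is *realizable in width $w$* on a set if, for every constant $c>0$, a ReLU network approximates it there to accuracy $n^{-c}$ in sup norm with width $O(w)$, depth $O(\log^3n)$ and weights $n^{O(1)}$. The implied constants may depend on $c$.

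The empirical score is an elementary expression in $M(k+1)$ Gaussian sums, each in $k$ spatial variables. The cost of such a sum does not depend on its number of terms.

**Lemma 4.1.** *Let $\tau\le b\le T/2$, let $y_j\in\mathbb R^k$ satisfy $\|y_j\|\le R$, and let $\sum_j|\lambda_j|\le1$. The finite sum*

$$F(z,t)=\sum_j\lambda_j\exp\Big(-\frac{\|z-m_ty_j\|^2}{2\sigma_t^2}\Big)$$

*is realizable in width $(b\wedge1)^{-k/4}\log^kn$ on $[-2R,2R]^k\times[b,2b]$.*

For $b\le1$, analyticity reduces $F$ to a polynomial with about $b^{-k/2}$ coefficients. We store them in a single square weight matrix.

**Proof sketch of Theorem 3.2.** By (7), the minimizer is at least as close to $s_t$ as the network of Proposition 3.1. This comparison is deterministic. It remains to compare the sampler with $\mu$, and $\mu$ with $p^\star$.

**Lemma 4.2.** *Assume (8) and bounded data, and let $b\in[\tau,1]$. If a piecewise network $\phi$ satisfies $\int_b^T\mathbb E\|\phi(X_t,t)-s_t(X_t)\|^2\mathrm dt\lesssim n^{1-a}$, then*

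$$W_1(p^\phi,\mu)\lesssim\sqrt d\,n^{-1/k}\log n+d\sqrt{(b-\tau)\log n}.$$

**Lemma 4.3.** *Under Assumption 2.1 and (8), $\mathbb E\,W_1(\mu,p^\star)\lesssim R\,(M/n)^{1/k}$.*

**Proof sketch of Theorem 3.3.** Rounding the weights shows that every generated law is close to one of $e^{O(S)}$ fixed laws. A random density with a large constant times $S$ independent bumps at scale $S^{-1/k}$ is likely to be far from all of them.

## 5. Discussion

For fixed $d$ and $M$, and the depth and weights considered here, Theorems 3.2 and 3.3 identify the worst-case error as $W^{-2/k}$ up to logarithms, from polylogarithmic width up to $\sqrt n$.

We do not bound the error relative to the population score, and we do not repair the near-subspace extension of Wu & Cai (2026a). Like theirs, our analysis assumes exact minimization and continuous-time sampling. Finally, the empirical measure itself attains the rate $n^{-1/k}$ up to logarithms. This rate therefore does not distinguish generalization from memorization.

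## References

Anderson, B. D. O. Reverse-time diffusion equation models. *Stochastic Processes and their Applications*, 12(3):313–326, 1982.

Chakraborty, S., Berthet, Q., and Bartlett, P. L. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700, 2026.

Chen, M., Huang, K., Zhao, T., and Wang, M. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. arXiv:2209.11215, 2022.

Dudley, R. M. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40(1):40–50, 1969.

Elbrächter, D., Perekrestenko, D., Grohs, P., and Bölcskei, H. Deep neural network approximation theory. *IEEE Transactions on Information Theory*, 67(5), 2021.

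Fu, G. and Lee, W. S. Approximation and generalization abilities of score-based neural network generative models for sub-Gaussian distributions. arXiv:2505.10880, 2025.

Gao, Y. and Jiao, Y. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145, 2026.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Karatzas, I. and Shreve, S. E. *Brownian Motion and Stochastic Calculus*. Second edition, Springer, 1991.

Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

Li, S., Chen, S., and Li, Q. A good score does not lead to a good generative model. arXiv:2401.04856, 2024.

Mu, X., Shang, Z., Zhou, Z., Zhou, C., Meng, Q., Yan, G., and Ma, Z. Score approximation for diffusion models on arbitrary low-dimensional structures. arXiv:2606.19894, 2026.

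Oko, K., Akiyama, S., and Suzuki, T. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

Opschoor, J. A. A. and Schwab, C. Deep ReLU networks and high-order finite element methods II: Chebyshev emulation. arXiv:2310.07261, 2023.

Paterson, M. S. and Stockmeyer, L. J. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, 2(1):60–66, 1973.

Vincent, P. A connection between score matching and denoising autoencoders. *Neural Computation*, 23(7):1661–1674, 2011.

Weed, J. and Bach, F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25(4A), 2019.

Wu, J. and Cai, C. Neural network-based diffusion models adapt to low-dimensional multi-modal data structure. *ICML Workshop on Foundations of Deep Generative Models*, 2026a.

Wu, J. and Cai, C. Diffusion models are statistically optimal for learning low-dimensional multi-modal distributions. arXiv:2605.30153, 2026b.

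Yang, Y., Li, Z., and Wang, Y. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145, 2022.

Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

## A. Proof of Theorems and Propositions

We first record two crude bounds, valid for $n\ge C\vee d^{k/2}$. For $t\ge\tau$,

$$(R/\sigma_t)^k\lesssim n,\qquad\sqrt d\,\Lambda/\sigma_t\lesssim dn^{1/k}\le n.\tag{10}$$

Thus every piecewise network has $\|\phi\|\lesssim n$. Writing (4) as

$$Y_u=e^uY_0+\int_0^ue^{u-v}\big(2\phi(Y_v,T-v)\,\mathrm dv+\sqrt2\,\mathrm d\mathsf B_v\big),$$

we see that, whenever $(\mathbb E\|Y_0\|^4)^{1/4}\lesssim n$,

$$(\mathbb E\|Y_u\|^4)^{1/4}\lesssim H:=n^{c_T+1}\qquad(0\le u\le T-\tau).\tag{11}$$

### A.1. Proof of Theorem 3.2

Let $b$ be the smallest grid point that satisfies the width condition in (9). The grid has a point in $(1/2,1]$, so $b\le1$ when $C$ is large.

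If $W\ge C(d+M\sqrt n\log^kn)$, then $b=\tau$, because $\tau^{-k/4}\lesssim\sqrt n$. If $b>\tau$, then $b/2$ violates the condition. Since $W\ge2C_1d$, this gives

$$\sqrt b\lesssim(M/W)^{2/k}\log^2n.\tag{12}$$

Suppose the data are bounded. Proposition 3.1 applies on every grid interval in $[b,T]$. By (7) and the minimality of $\hat\phi$,

$$\int_b^T\mathbb E\|\hat\phi(X_t,t)-s_t(X_t)\|^2\,\mathrm dt\lesssim Tn^{-a}\lesssim n^{1-a},$$

so Lemma 4.2 applies.

For arbitrary data, (11) gives $W_1(p^{\rm ERM},p^\star)\lesssim H$. Unbounded data therefore contribute $O(Hn^{-a-2})=O(1/n)$ to the expectation. The triangle inequality and Lemmas 4.2 and 4.3 yield

$$\mathbb E\,W_1(p^{\rm ERM},p^\star)\lesssim(\sqrt d+M^{1/k})\,n^{-1/k}\log n+d\sqrt{(b-\tau)\log n}.$$

The last term vanishes if $b=\tau$, and is controlled by (12) otherwise. ∎

### A.2. Proof of Theorem 3.3

Let $\rho(\nu,\nu')$ be the supremum of $\int f\,\mathrm d(\nu-\nu')$ over 1-Lipschitz $f$ with $|f|\le1$. This metric satisfies $\rho\le W_1$, and $\rho\le2\sqrt{\mathsf{KL}}$ by (6).

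**Step 1: there are few generated laws.** After padding layers with zeros, a piecewise network $\phi$ has at most $KLW(W+1)$ parameters, where $K\lesssim\log n$. Round each parameter toward zero to a multiple of $\eta$, and call the result $\phi'$.

Put $\kappa=B(W+1)$ and $v=1+\|x\|+T$. In either network, the outputs of layer $j$ are at most $\kappa^jv$ in sup norm. Their differences obey $e_j\le\kappa e_{j-1}+\eta\kappa^jv$, with $e_0=0$. Clipping is 1-Lipschitz, so

$$\|\phi(x,t)-\phi'(x,t)\|_\infty\le\eta L\kappa^L(1+\|x\|+T).$$

By (5) and (11),

$$\mathsf{KL}(p^\phi\|p^{\phi'})\lesssim dT(\eta L\kappa^LH)^2.$$

We can make the divergence at most $S^{-2}$ with $\log(1/\eta)\lesssim L\log(WLBn)$. Hence every $p^\phi$ is within $\rho$-distance $2/S$ of a deterministic set $\mathcal P_n$ of laws with

$$|\mathcal P_n|\le(2B/\eta+1)^{KLW(W+1)}\le e^{C_2S}.$$

**Step 2: a random target.** For $l\ge1$, let $\mathcal D_l$ be the $2^{kl}$ dyadic cubes of side $2^{-l}$ in $[0,1]^k$. For $Q\in\mathcal D_l$, put

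$$\psi_Q(x)=\mathbb 1_Q(x)\prod_{i=1}^k\sin(2\pi2^lx_i).$$

This function vanishes on $\partial Q$, has integral zero, and satisfies $\int\psi_Q^2=2^{-k}2^{-kl}$. With independent uniform signs $\epsilon_Q$, define

$$p_\epsilon=1+\sum_{l\ge1}\frac1{4l^2}\sum_{Q\in\mathcal D_l}\epsilon_Q\psi_Q\qquad\text{on }[0,1]^k.$$

Since $\sum_l1/(4l^2)<1/2$, this is a probability density with values in $[1/2,3/2]$. We regard it as a law on $[0,1]^k\times\{0\}^{d-k}$.

Suppose $\epsilon$ and $\epsilon'$ agree outside level $l$ and differ on more than a quarter of $\mathcal D_l$. As a function of the first $k$ coordinates of $\mathbb R^d$,

$$f=\frac1{2\pi\sqrt k\,2^l}\sum_{Q\in\mathcal D_l}\frac{\epsilon_Q-\epsilon_Q'}2\,\psi_Q$$

is 1-Lipschitz and bounded by 1. Testing against it gives

$$\rho(p_\epsilon,p_{\epsilon'})>2\delta_l,\qquad\delta_l:=\frac{2^{-k}}{32\pi\sqrt k}\,2^{-l}l^{-2}.$$

Now fix a law $\nu$ and condition on the signs outside level $l$. By the last display, the patterns with $\rho(p_\epsilon,\nu)\le\delta_l$ lie in one Hamming ball of radius $2^{kl}/4$. Hoeffding's inequality gives

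$$\mathbb P\big(\rho(p_\epsilon,\nu)\le\delta_l\big)\le\exp(-2^{kl}/8).$$

**Step 3: one target for all large $n$.** Let $l=l(n)$ be the least integer with $2^{kl}\ge8(C_2+1)S$. By a union bound, $p_\epsilon$ is within $\delta_l$ of $\mathcal P_n$ with probability at most $e^{-S}$. These probabilities are summable in $n$, because $S\ge\log^2n$.

By the Borel–Cantelli lemma, almost every $\epsilon$ therefore satisfies

$$\inf_\phi W_1(p^\phi,p_\epsilon)\ge\delta_l-2/S\gtrsim S^{-1/k}\log^{-2}S$$

for all large $n$. Take $p^\star=p_\epsilon$ for any such $\epsilon$. ∎

### A.3. Proof of Proposition 3.1

**Step 1: a formula for the score.** Let $\mathcal C_i$ index the samples assigned to $V_i$. Put $z_i=A_i^\top x$, and $y_j=A_i^\top X^{(j)}$ for $j\in\mathcal C_i$. For such $j$,

$$\|x-m_tX^{(j)}\|^2=\|x\|^2-\|z_i\|^2+\|z_i-m_ty_j\|^2.$$

As in the usual stable evaluation of a softmax, we subtract $\zeta=\max_i\|z_i\|^2$ in the exponent. Define

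$$g_i=e^{-(\zeta-\|z_i\|^2)/(2\sigma_t^2)},\qquad(F_i,G_i)=\frac1n\sum_{j\in\mathcal C_i}(1,y_j)\,e^{-\|z_i-m_ty_j\|^2/(2\sigma_t^2)},\qquad D=\sum_ig_iF_i.$$

Then $0<D\le1$, and (3) gives

$$\mu_t(x)=\frac{e^{-(\|x\|^2-\zeta)/(2\sigma_t^2)}}{(2\pi\sigma_t^2)^{d/2}}\,D,\qquad s_t(x)=\frac1{\sigma_t^2}\Big(\frac{m_t}D\sum_iA_i(g_iG_i)-x\Big).\tag{13}$$

**Step 2: a typical set.** Let $\mathcal G$ consist of the pairs $(x,t)$ with

$$t\in[b,2b],\qquad\|x\|_\infty\le2R,\qquad\max_i\|z_i\|_\infty\le2R,\qquad D\ge n^{-a-4}.$$

Fix $t\in[b,2b]$. Given $X_0$, each coordinate of $X_t$ and of $A_i^\top X_t$ is Gaussian with mean in $[-R,R]$ and variance at most 1. The coordinate bounds thus fail with probability at most $2(d+Mk)e^{-R^2/2}\lesssim n^{-a-2}$.

Next, $\|x\|^2-\zeta=\min_i\operatorname{dist}(x,V_i)^2$. By (13), the probability that only the bound on $D$ fails is at most

$$n^{-a-4}\sum_i\int_{\|z_i\|_\infty\le2R}\frac{e^{-\operatorname{dist}(x,V_i)^2/(2\sigma_t^2)}}{(2\pi\sigma_t^2)^{d/2}}\,\mathrm dx=n^{-a-4}M\Big(\frac{4R}{\sqrt{2\pi}\,\sigma_t}\Big)^k.$$

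Using (10) and $M\le n$, we conclude that $\mathbb P((X_t,t)\notin\mathcal G)\lesssim n^{-a-2}$.

**Step 3: the network.** On $\mathcal G$, evaluate (13) in the following order, carrying earlier values along.

1. Compute all $z_i$, then $\|z_i\|^2$ and $\zeta$.
2. Compute $m_t=e^{-t}$ and the reciprocal of $\sigma_t^2=1-m_t^2\in[n^{-1},1]$.
3. Compute each $g_i$, which has the form $e^{-u}$ with $u\in[0,n^2]$.
4. Compute each $F_i$ and each coordinate of $G_i/R$ by Lemma 4.1.
5. Compute $D$, the vector $\sum_iA_i(g_iG_i)$, the reciprocal of $D\in[n^{-a-4},1]$, and finally $s_t(x)$.

This is a composition of a bounded number of maps. Each is realizable by Lemma 4.1 or Lemma C.1, and is $n^{O(1)}$-Lipschitz on a box containing its exact inputs. By Lemma C.1(ii), $s_t(x)$ is realizable on $\mathcal G$ in width $d+M(b\wedge1)^{-k/4}\log^kn$.

Choose a network with accuracy $n^{-a}$, pad it with identity layers to depth $L$, and let $\phi$ be its clipped version.

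**Step 4: clipping.** Let $\bar s_t$ be the clipped version of $s_t$. Splitting according to $\mathcal G$ and using (10),

$$\mathbb E\|\phi(X_t,t)-\bar s_t(X_t)\|^2\lesssim dn^{-2a}+n^2n^{-a-2}\lesssim n^{-a}.$$

The function $u\mapsto(|u|-\Lambda)_+^2$ is convex. By (3) and conditional Jensen,

$$\mathbb E\|\bar s_t(X_t)-s_t(X_t)\|^2\le\frac d{\sigma_t^2}\,\mathbb E(|Z_1|-\Lambda)_+^2\le\frac d{\sigma_t^2}\,e^{-\Lambda^2/2}\lesssim n^{-a}.$$

The last step uses (10) and $\Lambda^2/2\ge(a+2)\log n$, which follows from (8) and $d\ge3$. The two displays prove the proposition. ∎

## B. Proof of Lemmas

### B.1. Proof of Lemma 4.1

**Step 1: a polynomial approximation.** Put $r=\sqrt{b\wedge1}$ and substitute

$$t=\tfrac b2(3+u_0),\qquad z_l=2Ru_l\quad(1\le l\le k),\qquad u_l=\cos\theta_l\quad(0\le l\le k).$$

Allow complex $\theta_l$ with $|\operatorname{Im}\theta_l|\le h_l$, where $h_0=1/R$ and $h_1=\dots=h_k=r/R$. Since $h_l\le1$, we have $|\operatorname{Re}u_l|\le2$ and $|\operatorname{Im}u_l|\le2h_l$. Hence $\operatorname{Re}t\ge b/2$ and $|\operatorname{Im}t|\le b/R$. It follows that

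$$\operatorname{Re}\sigma_t^2\ge1-e^{-b}\ge\frac{r^2}2,\qquad|\operatorname{Im}m_t|\le\frac{be^{-b/2}}R\le\frac rR,\qquad|\operatorname{Im}(z_l-m_ty_{j,l})|\le5r.$$

For real $x,y,\beta$ and $\alpha>0$,

$$\operatorname{Re}\frac{(x+\mathrm iy)^2}{\alpha+\mathrm i\beta}+\frac{y^2}\alpha=\frac{(\alpha x+\beta y)^2}{\alpha(\alpha^2+\beta^2)}\ge0.$$

Each factor $\exp(-(z_l-m_ty_{j,l})^2/(2\sigma_t^2))$ therefore has modulus at most $e^{25}$. So $F$ extends holomorphically in $\theta$ to this product of strips, with $|F|\le e^{25k}$.

The extension is even and $2\pi$-periodic in each $\theta_l$. Shifting contours in its Fourier coefficients gives

$$F=\sum_{\nu\in\mathbb N_0^{k+1}}c_\nu\prod_{l=0}^k\mathsf T_{\nu_l}(u_l),\qquad|c_\nu|\lesssim e^{-\sum_lh_l\nu_l},$$

where $\mathsf T_j(\cos\theta)=\cos j\theta$ defines the Chebyshev polynomials.

Keep the terms with $\nu_l<N_l^2$ for all $l$, where $N_l=\lceil(C\log n/h_l)^{1/2}\rceil$. Summing geometric series bounds the error by $O(n^{-C}(R/r)^{k+1})$. This is below any prescribed $n^{-c}$ once $C$ is large. Since $k\ge3$,

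$$N:=\prod_lN_l\lesssim r^{-k/2}(R\log n)^{(k+1)/2}\lesssim r^{-k/2}\log^kn.$$

**Step 2: evaluating $N^2$ terms in width $N$.** For integers $1\le\alpha,\beta<N_l$,

$$\mathsf T_{\alpha N_l+\beta}=2\,\mathsf T_{\alpha N_l}\mathsf T_\beta-\mathsf T_{(\alpha-1)N_l+(N_l-\beta)}.$$

By induction on $\alpha$, every $\mathsf T_j$ with $j<N_l^2$ is a linear combination of products $\mathsf T_{\alpha N_l}\mathsf T_\beta$ with $0\le\alpha,\beta<N_l$. Its coefficients have absolute sum at most $2N_l$. The truncated series thus equals

$$\sum_{\boldsymbol\alpha}U_{\boldsymbol\alpha}\Big(\sum_{\boldsymbol\beta}\Gamma_{\boldsymbol\alpha\boldsymbol\beta}U'_{\boldsymbol\beta}\Big),\qquad U_{\boldsymbol\alpha}=\prod_l\mathsf T_{\alpha_lN_l}(u_l),\qquad U'_{\boldsymbol\beta}=\prod_l\mathsf T_{\beta_l}(u_l),\tag{14}$$

for an $N\times N$ matrix $\Gamma$ with entries of size $n^{O(1)}$.

Starting from $(\mathsf T_0,\mathsf T_1)=(1,u)$, the identities

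$$\mathsf T_{2j}=2\mathsf T_j^2-1,\qquad\mathsf T_{2j+1}=2\mathsf T_j\mathsf T_{j+1}-u$$

produce any pair $(\mathsf T_j,\mathsf T_{j+1})$ with one step per binary digit of $j$. Each $U_{\boldsymbol\alpha}$ and $U'_{\boldsymbol\beta}$ therefore takes constant width and $O(\log n)$ steps, with bounded values throughout.

Compute these $2N$ numbers in parallel. Formula (14) then needs only $N$ products of affine forms and one sum. This is a tame circuit of width $O(N)$ in the sense of Appendix C, so Lemma C.1(i) applies. ∎

### B.2. Proof of Lemma 4.2

Let $\nu$ and $\nu'$ be the laws of $Y_{T-b}$ in (4), started from $\gamma$ and from $\mu_T$ respectively. Fix a 1-Lipschitz $f$ with $f(0)=0$.

**Step 1: score error.** Time reversal and (5) give $\mathsf{KL}(\mu_b\|\nu')\lesssim n^{1-a}=(nH^2)^{-2}$. Apply (6) to $g=f$ and to $g=f^2$, using (11) for the moments. Since $\int f^2\,\mathrm d\mu_b\le R^2+d$, we obtain

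$$\Big|\int f\,\mathrm d(\nu'-\mu_b)\Big|\lesssim\frac1n,\qquad\int f^2\,\mathrm d\nu'\lesssim R^2+d.$$

**Step 2: initialization.** By (8), $m_T^2\le n^{-2/k}\le1/4$ and $dm_T^2\le1$. For $\|x\|\le R$, a Gaussian integral gives

$$1+\chi^2\big(\gamma\,\|\,\mathcal N(m_Tx,\sigma_T^2I_d)\big)=\Big(1+\frac{m_T^4}{1-2m_T^2}\Big)^{d/2}\exp\Big(\frac{m_T^2\|x\|^2}{1-2m_T^2}\Big)\le e^{m_T^2(1+2R^2)}.$$

Data processing and convexity imply $\chi^2(\nu\|\nu')\le\chi^2(\gamma\|\mu_T)\lesssim R^2n^{-2/k}$. By Cauchy–Schwarz,

$$\Big|\int f\,\mathrm d(\nu-\nu')\Big|^2\le\chi^2(\nu\|\nu')\int f^2\,\mathrm d\nu'.$$

Together with Step 1, this proves $W_1(\nu,\mu_b)\lesssim\sqrt d\,n^{-1/k}\log n$.

**Step 3: the remaining time.** Put $\Delta=b-\tau\le1$. The integral form of (4) gives $Y_{T-\tau}=e^\Delta Y_{T-b}+\xi$, and clipping ensures that

$$\mathbb E\|\xi\|\lesssim\sqrt d\,\Lambda\int_\tau^b\frac{\mathrm dt}{\sqrt t}+\sqrt{d\Delta}\lesssim d\sqrt{\Delta\log n}.$$

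Also $e^\Delta X_b-X_0=(e^{-\tau}-1)X_0+e^\Delta\sigma_bZ$, whose expected norm is $O(\tau R+\sqrt{db})$. Therefore

$$W_1(p^\phi,\mu)\lesssim\mathbb E\|\xi\|+W_1(\nu,\mu_b)+\tau R+\sqrt{d\tau}+\sqrt{d\Delta}.$$

Substituting the preceding bounds and the value of $\tau$ proves the lemma. ∎

### B.3. Proof of Lemma 4.3

Let $\Omega=\{x\in\bigcup_iV_i:\|x\|\le R\}$. Partition the points of $\Omega$ assigned to $V_i$ according to the dyadic subcubes of $A_i[-R,R]^k$. This gives nested partitions of $\Omega$. At level $l\ge0$ there are at most $M2^{kl}$ cells, each of diameter $O(R2^{-l})$. Summing over these cells,

$$\sum_Q\mathbb E|\mu(Q)-p^\star(Q)|\le\sum_Q\sqrt{p^\star(Q)/n}\le\sqrt{M2^{kl}/n}.$$

Fix a point in every cell. For a 1-Lipschitz $f$ with $f(0)=0$, let $f_l$ equal, on each level-$l$ cell, the value of $f$ at its chosen point. Set $f_l=0$ off $\Omega$, and $f_{-1}=0$.

The increment $f_l-f_{l-1}$ is constant on level-$l$ cells and is $O(R2^{-l})$, uniformly in $f$. Telescoping up to level $J$ gives

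$$\mathbb E\,W_1(\mu,p^\star)\lesssim\int_{\|x\|>R}\|x\|\,\mathrm dp^\star+R2^{-J}+R\sqrt{M/n}\sum_{l=0}^J2^{l(k/2-1)}.$$

The first term is $O(1/n)$ by Assumption 2.1. Since $k\ge3$, the sum is at most a constant times its last term. Choosing $2^J\asymp(n/M)^{1/k}$ completes the proof. ∎

## C. Auxiliary Lemma

We use one published approximation result (Yarotsky, 2017, Propositions 2 and 3 and their construction). For $A\ge1$ and $0<\eta<1/2$, a ReLU network of constant width, depth $O(\log(A/\eta))$ and weights $O(A^2)$ approximates $(u,v)\mapsto uv$ within $\eta$ on $[-A,A]^2$. It is obtained by polarization from the series $u^2=u-\sum_{j\ge1}4^{-j}\omega^{\circ j}(u)$ on $[0,1]$, where $\omega(u)=1-|2u-1|$.

A *circuit* is a composition of layers in which every output coordinate has the form $\ell(u)$, $\mathrm{ReLU}(\ell(u))$ or $\ell(u)\ell'(u)$, with $\ell,\ell'$ affine. It is *tame* on a set if it has $O(\log n)$ layers, and its width, its coefficients and all its values on that set, including the inputs, are of size $n^{O(1)}$. Below, all widths are $n^{O(1)}$ and, up to constants, at least the input and output dimensions.

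**Lemma C.1.**

*(i) Suppose that, for every constant $c>0$, a map is uniformly within $n^{-c}$ of a tame circuit of width $O(w)$. Then it is realizable in width $w$.*

*(ii) Widths add when realizable maps are computed in parallel. If $f$ and $g$ are realizable in width $w$, then so is $g\circ f$, provided the domain of $g$ is a box with endpoints of size $n^{O(1)}$ that contains the range of $f$ and on which $g$ is $n^{O(1)}$-Lipschitz.*

*(iii) For every constant $c>0$, the functions $e^{-u}$ on $[0,n^c]$ and $1/u$ on $[n^{-c},1]$ are realizable in width 1. The maximum of $M\le n$ numbers is realizable in width $M$.*

**Proof.** (i) Let $A=n^{O(1)}$, with $A\ge1$, bound the width, coefficients and values of the circuit. Suppose the input to a layer is within 1 of its exact value in sup norm. Then each affine form is bounded by $A'=A(A+1)^2$, and on this neighborhood the layer is Lipschitz with constant $\kappa=2A^2A'$.

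Replace each product by a network of accuracy $\eta$ on $[-A',A']^2$. Pass values along using $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$. The errors satisfy $e_{j+1}\le\kappa e_j+\eta$ as long as $e_j\le1$.

With $J=O(\log n)$ layers, the choice $\eta=n^{-c}(\kappa+1)^{-J}$ keeps every error below $n^{-c}$. Since $\log(1/\eta)=O(\log^2n)$, the network has depth $O(\log^3n)$, width $O(w)$ and weights $n^{O(1)}$.

(ii) For parallel computation, equalize the depths with identity layers. For composition, insert the coordinatewise projection onto the box between the two networks. ReLUs compute this projection exactly, and it does not increase the error in $f$. Applying $g$ multiplies that error by $n^{O(1)}$, which is absorbed by requesting a higher accuracy for $f$.

(iii) Let $N=2^J\ge n^c$. On the respective intervals,

$$\Big|e^{-u}-\Big(1-\frac uN\Big)^N\Big|\le\frac{u^2}{2N},\qquad\Big|\frac1u-\prod_{j=0}^{J-1}\big(1+(1-u)^{2^j}\big)\Big|=\frac{(1-u)^N}u\le\frac{e^{-Nu}}u.$$

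Taking $J$ to be a large multiple of $\log n$ gives any prescribed polynomial accuracy. Repeated squaring computes both approximants by tame circuits of constant width, so (i) applies. The maximum is computed exactly by $\lceil\log_2M\rceil$ rounds of $u\vee v=v+\mathrm{ReLU}(u-v)$. ∎
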